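# Koopman linear quadratic control is nearly optimal for high-dimensional noisy contractions with few generic inputs and outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how well a linear quadratic regulator (LQR) designed on a linear Koopman model controls the nonlinear system itself. We consider contracting systems in dimension $d$ with additive Gaussian noise, $p$ additive inputs, and an average quadratic cost on the inputs and on $p$ outputs. The regulator is paused briefly whenever its command exceeds a threshold. Our main result holds for every such contraction, with no further smoothness or structure. If inputs and outputs are selected by the same uniformly random frame, then with probability $1-\delta$ the ideal Koopman LQR is within $O((p+\log(1/\delta))^2/d)$ of the best causal controller, the natural scale of the cost being $p$. The order $p^2/d$ cannot be improved. We prove a deterministic version for smooth networks with spread-out actuators, and a finite-sample version for the Nyström estimator trained on stationary data. An example shows that the lifting is needed: every controller that is affine in the current state can lose a constant fraction of the cost.

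## 1 Introduction

The Koopman operator describes a nonlinear system through the linear evolution of its observables. Korda and Mezić [1] turned this into a control method: lift the state, fit a model that is linear in the lifted state and in the input, and apply linear design. The method has worked on systems with many degrees of freedom, such as soft robots [2]. Caldarelli et al. [3] implemented it with kernels and the Nyström method, and proved that the resulting LQR approaches the LQR of the full kernel model. Their guarantees compare two surrogates. They describe linearity in the input as a heuristic, and leave open how the regulator compares with optimal control of the true system.

Later work showed that the heuristic is almost never exact. Under a mild controllability condition, an exact linear lift containing the state forces a continuous-time system to be affine, and richer dictionaries need not reduce the bias [4]. In discrete time, exact finite lifts require a special structure [5]. Guarantees have therefore been sought mainly for bilinear or switched models [6, 7, 8]. For linear lifts, closed-loop results assume that the model is accurate or tangent to the true dynamics [9, 10].

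In this paper, we show that high dimension can justify the linear lift without any assumption on its accuracy. The regulator needs only the free evolution of the outputs and their response to the inputs. The Koopman operator represents the first exactly. The second depends on the state, but it concentrates around its mean when inputs and outputs are few and generic. To our knowledge, this gives the first vanishing bound on the gap between Koopman LQR and the nonlinear optimum that holds for an arbitrary contracting nonlinearity.

The closest ideas concern large populations. Spatial averaging linearizes homogeneous populations [11], and fluctuations around a mean field limit lead to linear quadratic problems [12]. Our main theorem needs no population structure, and is closer in spirit to results on random projections [13, 14]. Our ideal model combines the predictor state of Akaike [15] with linear response [16]. That the loss should be quadratic in the model error is familiar from linear systems [17]. Our concentration argument uses an exponential version of a variance bound of Bellec and Zhang [18].

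For contracting systems with additive Gaussian noise, our contributions are these:

- we show that the input–output response concentrates for generic ports, and for spread-out actuators in smooth networks (Theorems 4 and 5);
- we deduce that Koopman LQR, with a simple guard, is nearly optimal among all causal controllers (Theorem 8 and Corollary 9);
- we extend the guarantee to the regulator learned from stationary data with the Nyström method (Theorem 10);
- we show that the order $p^2/d$ is sharp, and that linear state feedback does not attain it (Propositions 11 and 12).

Section 2 sets up the problem. Sections 3 and 4 describe the models and the regulators. Section 5 contains the analysis, and Section 6 two examples. Proofs are in the appendices.

## 2 Background and notation

We consider the system
$$x_{t+1}=g(x_t)+\mathfrak Bu_t+w_t,\tag{1}$$
with state $x_t\in\mathbb R^d$, input $u_t\in\mathbb R^p$, output $y(x_t)\in\mathbb R^p$, and independent noises $w_t\sim\mathcal N(0,I_d)$. Under Assumption 1 below, the unforced system has a unique invariant law $\mu$. We take $x_0\sim\mu$, and write $\bar x_t$ for the unforced trajectory with the same $x_0$ and the same noise.

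Let $\mathcal F_t$ be generated by $x_0,w_0,\dots,w_{t-1}$ and an independent random seed. An input is *admissible* if each $u_t$ is $\mathcal F_t$-measurable and square integrable. For $\rho>0$, set
$$J_T(u)=\sum_{t<T}\mathbb E\big[|y(x_t)|^2+\rho|u_t|^2\big],\qquad J(u)=\limsup_{T\to\infty}\frac{J_T(u)}T,\qquad J^\star=\inf_uJ(u).$$
The infimum is over admissible inputs. It includes nonlinear, randomized and history-dependent controllers that know the system.

The Koopman operator of the unforced system is $(\mathcal Kf)(x)=\mathbb Ef(g(x)+w_0)$.

**Notations.** We write $|\cdot|$ for Euclidean and $\ell^2$ norms, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\mu$ for the operator, Frobenius and $L^2(\mu)$ norms. For a process, $\|v\|_T^2=\sum_{t<T}\mathbb E|v_t|^2$, with inner product $\langle\cdot,\cdot\rangle_T$. The Jacobian $Df$ of a Lipschitz map is set to zero on the null set where it does not exist. Positive constants $c,C$ may change from line to line. They depend only on $\rho$ and on the numbers $L,\tau$ of Assumption 1.

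## 3 Koopman system identification

### 3.1 The ideal lifting function

Define the *free responses* $f_j=\mathcal K^jy$ for $j\ge0$. For $j\ge1$, define the *response matrices* and their means,
$$M_j=Dy(\bar x_j)\,Dg(\bar x_{j-1})\cdots Dg(\bar x_1)\,\mathfrak B,\qquad H_j=\mathbb EM_j.$$
With $\lambda=\sqrt L$, where $L$ is the contraction rate, we lift the state to
$$z(x)=(\lambda^{-j}f_j(x))_{j\ge0}\in\ell^2(\mathbb N;\mathbb R^p).$$
The *ideal Koopman model* is $z_{t+1}=\mathsf Az_t+\mathsf Bu_t$ with output $\mathsf Cz_t$, where
$$(\mathsf Az)^j=\lambda z^{j+1},\qquad(\mathsf Bu)^j=\lambda^{-j}H_{j+1}u,\qquad\mathsf Cz=z^0.\tag{2}$$
It is exact in conditional mean when $u=0$, and in general inexact otherwise.

### 3.2 Regression with Nyström features

Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$. Draw landmarks $\check x_1,\dots,\check x_m$ independently from $\mu$, and let $K_m$ be their Gram matrix. The Nyström features are
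$$\psi(x)=(K_m^\dagger)^{1/2}\big(k(\check x_i,x)\big)_{i\le m}.$$

Independently, draw $n$ independent transitions $(x_i,u_i,x_i^+)$ of (1), with $x_i\sim\mu$ and an independent excitation $u_i\sim\mathcal N(0,n^{-1/3}I_p)$. Put $\hat\psi=\psi-\frac1n\sum_i\psi(x_i)$. For $\gamma>0$, solve
$$\begin{aligned}(\hat{\mathsf A},\hat{\mathsf B})&=\arg\min_{A,B}\ \frac1n\sum_i|\hat\psi(x_i^+)-A\hat\psi(x_i)-Bu_i|^2+\gamma\|A\|_F^2,\\ \hat{\mathsf C}&=\arg\min_W\ \frac1n\sum_i|y(x_i)-W\hat\psi(x_i)|^2+\gamma\|W\|_F^2.\end{aligned}\tag{3}$$
This is the estimator of [3] with one held-out set of landmarks, centered features, and no penalty on the input matrix.

## 4 Koopman LQR

**LQR for the ideal model.** Let $\mathsf K$ be the LQR gain of (2) with weights $Q=\mathsf C^*\mathsf C$ and $R=\rho I$. The *ideal Koopman feedback* is $\pi(x)=\mathsf Kz(x)$.

Write $f(x)=(f_j(x))_{j\ge0}$ and $(Hu)_t=\sum_{s<t}H_{t-s}u_s$. The LQR started at $z(x)$ minimizes $|f(x)+Hu|^2+\rho|u|^2$. Its first input is therefore
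$$\pi(x)=-\big[(\rho I+H^*H)^{-1}H^*f(x)\big]_0.\tag{4}$$

**LQR for the learned model.** Let $\hat{\mathsf K}$ be the LQR gain of $(\hat{\mathsf A},\hat{\mathsf B})$ with $Q=\hat{\mathsf C}^\top\hat{\mathsf C}$ and $R=\rho I$. The learned feedback is $\hat\pi(x)=\hat{\mathsf K}\hat\psi(x)$.

**The guard.** Over an infinite horizon, the noise eventually visits states where the linear model is poor. We therefore run a feedback $\hat\pi$ with a threshold $b>0$ and a pause length $\ell$. The controller is on at time $0$, and at each time $t$ when it is on:

1. if $|\hat\pi(x_t)|\le b$, it applies $u_t=\hat\pi(x_t)$ and stays on;
2. otherwise it raises an *alarm*, applies zero input at times $t,\dots,t+\ell-1$, and is switched on again at time $t+\ell$.

The integer $\ell$ will depend only on $L,\tau,\rho$. We write $J(\hat\pi;b)$ for the resulting average cost on the true system (1).

## 5 Theoretical analysis

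**Layout.** Section 5.1 states the hypotheses, and Section 5.2 verifies the main one in two settings. Section 5.3 controls the model error along arbitrary controlled trajectories. Sections 5.4 and 5.5 bound the optimality gap.

### 5.1 Hypotheses

**Assumption 1 (Contraction).** There are $L\in(0,1)$, $\tau\ge1$ and a norm with $|x|\le|x|_*\le\tau|x|$ in which $g$ is $L$-Lipschitz. Moreover $\|\mathfrak B\|\le1$, and $y$ is $1$-Lipschitz with $\int y\,d\mu=0$.

The nonlinearity need not be small. The assumption gives $J^\star\le J(0)\le Cp$, so $p$ is the scale of the cost.

**Assumption 2 (Concentrated response).** There are $q\ge p$ and $N>0$ such that
$$\mathbb E\exp\Big(\frac{N\|M_j-H_j\|^2}{j^2L^{2j}}\Big)\le e^q\qquad\text{for all }j\ge1.$$

This condition involves only unforced trajectories. The number $N$ acts as an effective dimension.

**Assumption 3 (Bounded kernel).** The kernel $k$ is continuous, and $k(x,x)\le1$ for all $x$.

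### 5.2 Concentration of the response

**Theorem 4 (Generic ports).** *Let $g$ be as in Assumption 1. Fix $\mathfrak B_0\in\mathbb R^{d\times d}$ with $\|\mathfrak B_0\|\le1$, and a $1$-Lipschitz map $h:\mathbb R^d\to\mathbb R^d$ with $\int h\,d\mu=0$. Let $\Theta$ be uniformly distributed among $d\times p$ matrices with orthonormal columns, and set*
$$\mathfrak B=\mathfrak B_0\Theta,\qquad y=\Theta^\top h.$$
*For $\delta\in(0,1)$, with probability at least $1-\delta$ over $\Theta$, Assumption 2 holds with $q=p+\log(1/\delta)$ and $N=cd$.*

For networks, neither randomness nor a relation between inputs and outputs is needed.

**Theorem 5 (Spread-out actuators).** *Let Assumption 1 hold with $g,y$ of class $C^1$. Suppose that, for all $x,x',a\in\mathbb R^d$, we have $|Dg(x)a|_\infty\le L|a|_\infty$ and*
$$|(Dg(x)-Dg(x'))a|+|(Dy(x)-Dy(x'))a|\le\tau|x-x'|\,|a|_\infty.$$
*If every row of $\mathfrak B$ has norm at most $\beta$, then Assumption 2 holds with $q=p$ and $N=c/\beta^2$.*

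*Proof.* Both theorems are proved in Appendix B. ∎

For example, Theorem 5 covers $g(x)=W\tanh(x)$ with a linear output, when the absolute row and column sums of $W$ are at most $L$.

### 5.3 Accuracy of the linear model under control

For an admissible input $u$ with trajectory $x_t$, define
$$S_t(u)=\sum_{s<t}\mathsf A^{t-1-s}\mathsf Bu_s,\qquad r_t(u)=z(x_t)-z(\bar x_t)-S_t(u).$$
Thus $S_t(u)$ is the predicted effect of the input, and $r_t(u)$ is the error of that prediction. Put $\sigma=\sqrt\lambda$ and $[u]_t=\sum_{s<t}\sigma^{t-s}|u_s|$. Call a random variable $X\ge0$ *regular* if $\mathbb Ee^{cX^2}\le e^{Cq}$.

**Lemma 6 (Incremental model error).** *Under Assumptions 1 and 2, for any admissible $u,u'$ there are regular variables $\zeta_t$ such that, almost surely,*
$$|r_t(u)-r_t(u')|\le C\,[u-u']_t\,\min\Big\{1,\frac{\zeta_t+[u]_t+[u']_t}{\sqrt N}\Big\}.$$

A controller can thus steer the system to states where the model fails, but only by spending input energy.

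We compare all controllers with the *reference input* $u^\circ$, defined recursively by
$$z_t^\circ=z(\bar x_t)+S_t(u^\circ),\qquad u_t^\circ=\mathsf Kz_t^\circ.$$
This is the input that $\pi$ would produce if the model error were zero.

**Lemma 7 (Quadratic growth of the true cost).** *Under Assumptions 1 and 2, every admissible $u$ and every $T$ satisfy*
$$\frac\rho2\|u-u^\circ\|_T^2-C\Big(\frac{Tq^2}N+q\Big)\le J_T(u)-J_T(u^\circ)\le C\|u-u^\circ\|_T^2+C\Big(\frac{Tq^2}N+q\Big).$$

*Proof.* Both lemmas are proved in Appendix C. ∎

The lower bound is global, although $J_T$ need not be convex.

### 5.4 Near-optimality on the nonlinear system

**Theorem 8 (Optimality gap).** *There are $\ell,c_0,c_1$, depending only on $L,\tau,\rho$, with the following property. Let Assumptions 1 and 2 hold, and let $\hat\pi$ be any measurable feedback with $\|\hat\pi-\pi\|_\mu\le\varepsilon<1$. Put $b^2=\min\{c_0N,\ c_1\log(1/\varepsilon)\}$, which means $b^2=c_0N$ if $\varepsilon=0$. Then*
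$$J(\hat\pi;b)-J^\star\le C\,\frac{q^2}N+Ce^{Cq}\varepsilon^c.$$

*Proof.* See Appendix D. ∎

Taking $\hat\pi=\pi$ gives our main result.

**Corollary 9 (Koopman LQR is nearly optimal).** *Let $b^2=c_0N$. In the setting of Theorem 4, with probability at least $1-\delta$,*
$$J(\pi;b)-J^\star\le C\,\frac{(p+\log(1/\delta))^2}d.$$
*In the setting of Theorem 5, $J(\pi;b)-J^\star\le Cp^2\beta^2$.*

If $h$ is the centered state, then $J^\star\ge p$, since no controller can cancel the newest noise. For fixed $\delta$, the first bound then gives $J(\pi;b)/J^\star\le1+O(p/d)$.

### 5.5 Guarantees for the learned regulator

Define the approximation error
$$\mathcal A(\gamma)=\sum_{j\ge0}\ \inf_{F\in\mathcal H^p}\big(\|f_j-F\|_\mu+\sqrt\gamma\,\|F\|_{\mathcal H^p}\big).$$
Its $j$-th term is at most $\|f_j\|_\mu\le C\sqrt p\,L^j$. By dominated convergence, $\mathcal A(\gamma)\to0$ as $\gamma\to0$ whenever $\mathcal H$ is dense in $L^2(\mu)$. This includes Gaussian and Matérn kernels.

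**Theorem 10 (Finite-sample bound).** *Let Assumptions 1 and 3 hold, let $\gamma,\delta\in(0,1)$, and suppose that*
$$m\ge\frac{67}\gamma\log\frac4{\gamma\delta},\qquad\eta:=\frac p{\gamma\sqrt\delta\,n^{1/3}}\le c.$$
*With probability at least $1-2\delta$ over landmarks and data, $\hat{\mathsf A}$ has spectral radius less than one, and*
$$\|\hat\pi-\pi\|_\mu\le\varepsilon:=C\sqrt p\,\big(\mathcal A(\gamma)+\eta\big).$$
*If also Assumption 2 holds and $\varepsilon<1$, then on this event the learned regulator satisfies the bound of Theorem 8.*

*Proof.* See Appendix E. ∎

Stabilizability and detectability of the learned model, which are assumed in [3], follow here from its stability. The dimension $d$ enters $\varepsilon$ only through $\mathcal A(\gamma)$, which may decay slowly for an unstructured $g$. The factor $e^{Cq}$ in Theorem 8 makes the finite-sample bound useful mainly for few inputs.

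## 6 Examples

### 6.1 The rate is sharp

**Proposition 11.** *Let $g(x)=x/2$, $\mathfrak B_0=I$ and $h(x)=(\cos x_i-e^{-2/3})_{i\le d}$. For any $d\times p$ matrix $\Theta$ with orthonormal columns, take $\mathfrak B=\Theta$ and $y=\Theta^\top h$, and put $\Pi=\Theta\Theta^\top$. Then $\pi\equiv0$, and*
$$J(0)-J^\star\ge c\sum_i\Pi_{ii}^2\ge c\,\frac{p^2}d.$$

Together with Corollary 9, this shows that for generic ports, at a fixed confidence level, the worst-case gap per input tends to zero if and only if $p=o(d)$.

If the ports are coordinate vectors, the gap is of order $p$ in every dimension, so some condition on the ports is necessary. If $p=1$ and $\Theta$ is spread evenly over $\beta^{-2}$ coordinates, the gap is of order $\beta^2$, which matches the second bound of Corollary 9.

### 6.2 The lifting is needed

The closed loop does not simply become linear in high dimension. Call an input *affine in the current state* if $u_t=K_tx_t+k_t$ for $t\ge1$, with $K_t,k_t$ measurable with respect to $\mathcal F_{t-1}$. This includes static, dynamic and time-varying linear controllers.

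**Proposition 12.** *Let $d$ be even and split $x=(x',x'')$ into halves. Let $g(x)=\big(0,\tfrac12(\cos x'-e^{-1/2})\big)$, with the cosine taken coordinatewise, and let $h(x)=x$ and $\mathfrak B_0=I$. Choose the ports as in Theorem 4. With probability at least $1-\delta-2e^{-cd}$, every admissible input that is affine in the current state satisfies*
$$J(u)-J^\star\ge cp-C\,\frac{(p+\log(1/\delta))^2}d.$$

*Proof.* Both propositions are proved in Appendix F. ∎

For $p=o(d)$, Koopman LQR is asymptotically optimal on this system, while all those controllers lose a constant fraction of the cost.

## 7 Conclusions

For contracting systems with Gaussian noise and generic ports, one Riccati equation on a linear Koopman model solves the nonlinear control problem up to an error of order $p/d$ per input. This order is sharp, and the regulator can be learned with the Nyström method.

Our results do not cover deterministic or non-contracting systems, or a cost on the full state. In particular, they do not apply to the cloth experiment of [3]. It would be natural to try next to replace contraction by a mixing condition.

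## Appendix A: Preliminaries

**The invariant law.** A product of $j$ Jacobians of $g$ has norm at most $\tau L^j$, and
$$|x_t-\bar x_t|\le\tau\sum_{s<t}L^{t-1-s}|u_s|\le C[u]_t.\tag{5}$$
The same bound holds between any two controlled trajectories, with the difference of their inputs on the right.

Starting the unforced system in the remote past expresses $\bar x_t$ as a limit of $C$-Lipschitz functions of the Gaussian noise sequence. Hence $\mu$ satisfies the Poincaré inequality and Gaussian concentration with constant $C$. Each $f_j$ is centered and $\tau L^j$-Lipschitz, so $\|f_j\|_\mu\le C\sqrt pL^j$. It follows that $z$ is $C$-Lipschitz and that $|z(\bar x_t)|$ is regular.

**Regular variables.** By convexity, a combination of regular variables with deterministic weights of total mass at most $C$ is regular. A regular $X$ satisfies, for all $b>0$,
$$\mathbb EX^4\le Cq^2,\qquad\mathbb E\big[(b^2+X^2)\mathbf 1_{X\ge b}\big]\le Ce^{Cq-cb^2}.\tag{6}$$

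**The ideal LQR.** Since $\|\mathsf A\|=\lambda<1$ and $\|\mathsf B\|\le C$, the Riccati operator $\mathsf P$ exists [19]. Comparison with zero input gives $0\preceq\mathsf P\preceq I$, so $\|\mathsf K\|\le C$. With $\mathsf F=\mathsf A+\mathsf B\mathsf K$,
$$\mathsf P=\mathsf C^*\mathsf C+\mathsf A^*\mathsf P\mathsf F,\qquad\rho\mathsf K+\mathsf B^*\mathsf P\mathsf F=0.\tag{7}$$

The optimal input from $z$ has energy at most $|z|^2/\rho$. Hence $V(z)=\sum_t|\mathsf F^tz|^2\le C|z|^2$. Since $V(\mathsf Fz)=V(z)-|z|^2\le(1-1/C)V(z)$, we get
$$\|\mathsf F^t\|\le C\theta^t,\tag{8}$$
with $\theta<1$ depending only on $L,\tau,\rho$.

Finally, $z^\circ_{t+1}=\mathsf Fz_t^\circ+\xi_t$, where $\xi_t=z(\bar x_{t+1})-\mathsf Az(\bar x_t)$ satisfies $\mathbb E[\xi_t\mid\mathcal F_t]=0$. By (8), $|z_t^\circ|$ and $[u^\circ]_t$ are regular.

**A change of measure.** Let $a_i\in\mathbb R^d$ be $\mathcal F_i$-measurable for $s\le i<t$. Write $a=(a_s,\dots,a_{t-1})$ and $w=(w_s,\dots,w_{t-1})$. For every measurable $\Phi\ge0$,
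$$\mathbb E\big[\Phi(\bar x_s,w+a)\,e^{-|a|^2/2}\big]\le\big(\mathbb E\,\Phi(\bar x_s,w)^2\big)^{1/2}.\tag{9}$$
Indeed, put $Z_\pm=\exp(\pm\langle a,w\rangle-|a|^2/2)$. Integrating $w_{t-1},\dots,w_s$ in turn gives the Girsanov identities $\mathbb E[\Phi(\bar x_s,w+a)^2Z_-]=\mathbb E\Phi(\bar x_s,w)^2$ and $\mathbb EZ_+=1$. Then (9) is the Cauchy–Schwarz inequality.

## Appendix B: Proofs of Theorems 4 and 5

Say that $X$ has *variance proxy* $v$ if $\mathbb Ee^{\alpha(X-\mathbb EX)}\le e^{v\alpha^2/2}$ for all real $\alpha$.

Let $X$ be a centered random $p\times p$ matrix whose bilinear forms on unit vectors all have proxy $v$. The sphere has a $1/4$-net with at most $9^p$ points, and $\|X\|$ is at most twice the largest form on this net. Therefore
$$\mathbb E\exp(c\|X\|^2/v)\le2\cdot9^{2p}\le e^{6p}.\tag{10}$$

### B.1 Concentration of the divergence

The next lemma avoids second derivatives. The corresponding variance bound is in [18]. The proof uses the finite-dimensional case of Ramer's change of variables [20].

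**Lemma 13.** *If $G:\mathbb R^d\to\mathbb R^d$ is $1$-Lipschitz and $w\sim\mathcal N(0,I_d)$, then $\operatorname{div}G(w)$ has variance proxy $Cd$.*

*Proof.* We may assume $\mathbb EG(w)=0$. Then $\mathbb E|G|^2\le d$ and $|G(w)|\le|w|+\sqrt d$.

Let $|\alpha|\le1/20$ and $\Psi=\alpha\langle w,G\rangle+\alpha^2|G|^2/2$. The map $w\mapsto w+\alpha G(w)$ is a bi-Lipschitz bijection, so a change of variables gives
$$\mathbb E[e^{-\Psi}\det(I+\alpha DG)]=1.$$
The power series of the logarithm gives $\log\det(I+\alpha DG)\ge\alpha\operatorname{div}G-d\alpha^2$. Hence
$$\mathbb Ee^{\alpha\operatorname{div}G-\Psi}\le e^{d\alpha^2}.$$

Gaussian integration by parts gives $\mathbb E\Psi\le\alpha\,\mathbb E\operatorname{div}G+d\alpha^2/2$. Also $|\nabla\Psi|^2\le32\alpha^2|w|^2+8\alpha^2d$. The Maurey–Pisier inequality $\mathbb Ee^{\Psi-\mathbb E\Psi}\le\mathbb Ee^{\pi^2|\nabla\Psi|^2/8}$ [21, Theorem 2.2] therefore yields
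$$\mathbb Ee^{\Psi-\alpha\mathbb E\operatorname{div}G}\le e^{Cd\alpha^2}.$$

By Cauchy–Schwarz, $\mathbb E\exp\big(\frac\alpha2(\operatorname{div}G-\mathbb E\operatorname{div}G)\big)\le e^{Cd\alpha^2}$. For $|\alpha|>1/20$, the same bound follows from $|\operatorname{div}G|\le d$. ∎

### B.2 Proof of Theorem 4

Let $R_i=Dg(\bar x_{i-1})\cdots Dg(\bar x_1)\mathfrak B_0$, which is $\mathcal F_{i-1}$-measurable, and let $G_j=Dh(\bar x_j)R_j$. Then $M_j=\Theta^\top G_j\Theta$, and $G_j$ is independent of $\Theta$.

*The trace.* For $1\le i\le j$, differentiation under the expectation gives
$$\mathbb E[\operatorname{tr}G_j\mid\mathcal F_i]=\operatorname{tr}\big(D(\mathcal K^{j-i}h)(\bar x_i)R_i\big).$$
Given $\mathcal F_{i-1}$, this is the divergence at $w_{i-1}$ of the $CL^j$-Lipschitz field
$$w\mapsto R_i(\mathcal K^{j-i}h)(g(\bar x_{i-1})+w).$$
By Lemma 13, each of the $j$ martingale increments has conditional proxy $CdL^{2j}$.

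Integration by parts gives
$$\mathbb E[\operatorname{tr}G_j\mid\mathcal F_0]=\mathbb E\big[\langle w_0,\mathfrak B_0(\mathcal K^{j-1}h)(g(x_0)+w_0)\rangle\mid x_0\big].$$
This is a $C\sqrt dL^j$-Lipschitz function of $x_0$, so it also has proxy $CdL^{2j}$. Altogether, $\operatorname{tr}G_j/d$ has proxy $CjL^{2j}/d$.

*The frame.* Fix the trajectory and unit vectors $a,a'\in\mathbb R^p$. The function $\Theta\mapsto\langle\Theta a',(G_j-\mathbb EG_j)\Theta a\rangle$ is $CL^j$-Lipschitz in Frobenius norm. Its mean is $\langle a',a\rangle(\operatorname{tr}G_j-\mathbb E\operatorname{tr}G_j)/d$.

A $1$-Lipschitz function of a Haar matrix in $SO(d)$ has proxy $C/d$ [22, Chapter 5]. For $d\ge3$ this applies, because our function involves only a frame of at most two vectors. For $d\le2$, boundedness gives the same conclusion. Combining with the trace bound, $\langle a',(M_j-H_j)a\rangle$ is centered with proxy $CjL^{2j}/d$, jointly in $\Theta$ and the trajectory.

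*Conclusion.* Apply (10), and then Markov's inequality in $\Theta$ with failure probability $2^{-j}\delta$. With probability at least $1-\delta$, for all $j$,
$$\mathbb E\Big[\exp\Big(\frac{cd\|M_j-H_j\|^2}{jL^{2j}}\Big)\Bigm|\Theta\Big]\le\frac{2^je^{6p}}\delta\le e^{7jq}.$$
Jensen's inequality for the power $1/(7j)$ gives Assumption 2. ∎

### B.3 Proof of Theorem 5

View $M_j$ as a function of the states $x_1,\dots,x_j$, and change one Jacobian factor at a time. For a unit vector $a$ we have $|\mathfrak Ba|_\infty\le\beta$. Bound the factors to the right of the changed one in $|\cdot|_\infty$, and those to its left in $|\cdot|$. This gives
$$|(M_j(x)-M_j(x'))a|\le C\beta L^j\sum_{i=1}^j|x_i-x_i'|.$$
Each $\bar x_i$ is $C$-Lipschitz in the noise sequence. By Gaussian concentration, the unit bilinear forms of $M_j$ have proxy $C\beta^2j^2L^{2j}$. Now use (10) and Jensen's inequality for the power $1/6$. ∎

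## Appendix C: Proofs of Lemmas 6 and 7

### C.1 Proof of Lemma 6

For an admissible $u$ and $s<t$, put
$$\Gamma_{t,s}(u)=Dz(x_t)\,Dg(x_{t-1})\cdots Dg(x_{s+1})\mathfrak B-\mathsf A^{t-1-s}\mathsf B,$$
where $Dz$ is taken componentwise. We always have $\|\Gamma_{t,s}(u)\|\le C\lambda^{t-s}$.

*Zero input.* The $j$-th component of $\Gamma_{i,0}(0)$ is $\lambda^{-j}\mathbb E[M_{i+j}-H_{i+j}\mid\mathcal F_i]$. Moreover $\sum_j\lambda^{-j}(i+j)L^{i+j}\le C_1\lambda^i$ for a constant $C_1$. Set
$$X_{t,s}(u)=\frac{\|\Gamma_{t,s}(u)\|}{C_1\lambda^{t-s}}.$$
Assumption 2, Jensen's inequality and stationarity give $\mathbb E\exp(NX_{t,s}(0)^2)\le e^q$.

*General input.* The variable $X_{t,s}(0)$ is a function of $(\bar x_s,w_s,\dots,w_{t-1})$. The variable $X_{t,s}(u)$ is the same function with the noises shifted by
$$a_s=x_{s+1}-\bar x_{s+1},\qquad a_i=\mathfrak Bu_i\quad(s<i<t).$$
Each $a_i$ is $\mathcal F_i$-measurable, since $w_s$ cancels in $a_s$. By (5), $|a|\le\tau\sigma^{s-t}[u]_t$.

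Inequality (9) gives
$$\mathbb E\exp\big(\tfrac12(NX_{t,s}(u)^2-|a|^2)\big)\le e^{q/2}.$$
Thus $\zeta_{t,s}(u)=(NX_{t,s}(u)^2-|a|^2)_+^{1/2}$ is regular, and so is $\zeta_t(u)=\sum_{s<t}\sigma^{t-s}\zeta_{t,s}(u)$. Since $\sqrt NX_{t,s}(u)\le\zeta_{t,s}(u)+|a|$ and $\lambda=\sigma^2$,
$$\|\Gamma_{t,s}(u)\|\le C\sigma^{t-s}\min\Big\{1,\frac{\zeta_t(u)+[u]_t}{\sqrt N}\Big\}.\tag{11}$$

*Interpolation.* For $\alpha\in[0,1]$, the input $u^\alpha=u'+\alpha(u-u')$ is admissible. Its states have densities, so they almost surely avoid the null set where $g$ or some $f_j$ is not differentiable. By Fubini's theorem, almost surely the chain rule applies for almost every $\alpha$. As $r_t(u^\alpha)$ is Lipschitz in $\alpha$,
$$r_t(u)-r_t(u')=\int_0^1\sum_{s<t}\Gamma_{t,s}(u^\alpha)(u_s-u_s')\,d\alpha.$$
The claim follows from (11), with $\zeta_t=\int_0^1\zeta_t(u^\alpha)\,d\alpha$. ∎

### C.2 Proof of Lemma 7

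Put $v=u-u^\circ$ and $\Delta_t=S_t(v)$. Let $Y,Y^\circ$ be the true outputs under $u,u^\circ$. Then
$$Y^\circ=\mathsf Cz^\circ+\mathsf Cr(u^\circ),\qquad Y-Y^\circ=\mathsf C\Delta+\mathsf C(r(u)-r(u^\circ)).$$
By (5), $|Y_t^\circ|$ is regular. By (5) and Young's convolution inequality, the norms $\|[v]\|_T$, $\|\Delta\|_T$ and $\|Y-Y^\circ\|_T$ are at most $C\|v\|_T$.

The vector $\Delta_{t+1}=\mathsf A\Delta_t+\mathsf Bv_t$ is $\mathcal F_t$-measurable. Hence (7) gives
$$\mathbb E\langle\mathsf Pz_{t+1}^\circ,\Delta_{t+1}\rangle=\mathbb E\big[\langle\mathsf Pz_t^\circ,\Delta_t\rangle-\langle\mathsf Cz_t^\circ,\mathsf C\Delta_t\rangle-\rho\langle u_t^\circ,v_t\rangle\big].$$
Expanding the squares in $J_T$ and summing this identity, we obtain
$$\begin{aligned}J_T(u)-J_T(u^\circ)={}&\|Y-Y^\circ\|_T^2+\rho\|v\|_T^2-2\,\mathbb E\langle\mathsf Pz_T^\circ,\Delta_T\rangle\\&+2\langle\mathsf Cr(u^\circ),\mathsf C\Delta\rangle_T+2\langle Y^\circ,\mathsf C(r(u)-r(u^\circ))\rangle_T.\end{aligned}$$

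We bound the last three terms in absolute value. The first is at most $C\sqrt q\,\|v\|_T$. Lemma 6 for the pair $(u^\circ,0)$ and (6) give $\mathbb E|r_t(u^\circ)|^2\le Cq^2/N$. So the second is at most $Cq\sqrt{T/N}\,\|v\|_T$.

For the third, use Lemma 6 for the pair $(u,u^\circ)$, together with $[u]_t\le[u^\circ]_t+[v]_t$ and $\min\{1,a+a'\}\le a+\sqrt{a'}$. This gives
$$|Y_t^\circ|\,|r_t(u)-r_t(u^\circ)|\le C|Y_t^\circ|\Big(\frac{(\zeta_t+[u^\circ]_t)[v]_t}{N^{1/2}}+\frac{[v]_t^{3/2}}{N^{1/4}}\Big).$$
For any $\kappa>0$, Young's inequality bounds the right side by
$$\kappa[v]_t^2+\frac{C_\kappa}N\big(|Y_t^\circ|^2(\zeta_t+[u^\circ]_t)^2+|Y_t^\circ|^4\big).$$
The bracket has expectation at most $Cq^2$, by (6). For small $\kappa$, the three terms therefore total at most $\frac\rho2\|v\|_T^2+C(Tq^2/N+q)$. Both inequalities follow. ∎

## Appendix D: Proof of Theorem 8

For now, let $b>0$ be arbitrary with $b^2\le c_0N$ and $c_0\le1$. Let $u$ be the guarded input, so that $|u_t|\le b$. Write $r_t=r_t(u)$ and $S_t=S_t(u)$, and take $\zeta_t$ from Lemma 6 for the pair $(u,0)$. Define
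$$e_t=u_t-\pi(x_t),\qquad\chi_t=\min\{b,|\hat\pi(x_t)-\pi(x_t)|\},\qquad\omega_t=|z(\bar x_t)|+\zeta_t+[u^\circ]_t.$$
The variable $\omega_t$ is regular. We write $\Lambda$ for a quantity of the form $e^{Cq-cb^2}+e^{Cb^2}\varepsilon$.

**Step 1: the feedback error.** By (5), $|x_t-\bar x_t|\le Cb$. For $t\ge1$, apply (9) to the single step from $t-1$ to $t$, with shift $x_t-\bar x_t$. We get
$$\mathbb E\chi_t^2\le b\,\mathbb E|\hat\pi(x_t)-\pi(x_t)|\le e^{Cb^2}\varepsilon,\tag{12}$$
which also holds at $t=0$.

At all times $|e_t|\le C(b+\omega_t)$. Call $t$ *active* if the controller is on and raises no alarm. At an active time, either $|e_t|=\chi_t$ or $\chi_t=b$. Hence
$$|e_t|\le C\big(\chi_t+\omega_t\mathbf 1_{\omega_t\ge b}+b\,\mathbf 1_{t\text{ inactive}}\big).\tag{13}$$

**Step 2: alarms are rare.** Since $\pi(x_t)=\mathsf K(z(\bar x_t)+S_t+r_t)$,
$$S_{t+1}=\mathsf FS_t+\mathsf B\big(\mathsf Kz(\bar x_t)+\mathsf Kr_t+e_t\big).$$
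Lemma 6 gives $|r_t|\le C(\omega_t+\sqrt{c_0}\,b)$.

Suppose there is an alarm at $t$, and let $t_0\le t$ be the last time the controller was switched on. Either $t_0=0$ or the preceding $\ell$ inputs vanish, so $|S_{t_0}|\le C\lambda^\ell b$. The times $t_0,\dots,t-1$ are active. By (8) and (13),
$$|\pi(x_t)|\le C(\lambda^\ell+\sqrt{c_0})\,b+C\sum_{i\le t}\theta^{t-i}(\omega_i+\chi_i),$$
where $C$ does not depend on $\ell$ or $c_0$. Choose $\ell$ large and $c_0$ small so that the first term is at most $b/4$.

An alarm requires $|\pi(x_t)|\ge b/2$ or $\chi_t\ge b/2$. In either case,
$$\sum_{i\le t}\theta^{t-i}\omega_i+\sum_{i\le t}\theta^{t-i}\chi_i\ge cb.$$
Apply (6) to the first sum, which is regular. Apply Markov's inequality and (12) to the square of the second. We obtain $b^2\,\mathbb P(\text{alarm at }t)\le C\Lambda$.

Every inactive time lies fewer than $\ell$ steps after an alarm. So (6), (12) and (13) give $\mathbb E|e_t|^2\le C\Lambda$.

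**Step 3: distance to the reference input.** With $v=u-u^\circ$ and $\Delta_t=S_t(v)$,
$$v_t=\mathsf K\Delta_t+\mathsf Kr_t+e_t,\qquad\Delta_{t+1}=\mathsf F\Delta_t+\mathsf B(\mathsf Kr_t+e_t).$$
By (8), $\|v\|_T\le C(\|r\|_T+\|e\|_T)$.

We have $[u]_t\le\min\{Cb,[u^\circ]_t+[v]_t\}$. Using Lemma 6 separately in the cases $[v]_t\le\omega_t$ and $[v]_t>\omega_t$, we find
$$|r_t|\le C\omega_t^2/\sqrt N+C\sqrt{c_0}\,[v]_t.$$
After decreasing $c_0$, the last term can be absorbed. Thus $\|v\|_T^2\le CT(q^2/N+\Lambda)$.

**Step 4: conclusion.** Apply the upper bound of Lemma 7 to $u$, and its lower bound to an arbitrary competitor. Dividing by $T$ and letting $T\to\infty$ gives
$$J(\hat\pi;b)-J^\star\le C\big(q^2/N+e^{Cq-cb^2}+e^{Cb^2}\varepsilon\big).$$
Now take $b$ as in the statement, with $c_1$ so small that $e^{Cb^2}\varepsilon\le\sqrt\varepsilon$. There are three cases for the middle term, with $c_2$ a small constant.

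- If $b^2=c_1\log(1/\varepsilon)$, it has the form $e^{Cq}\varepsilon^c$.
- If $b^2=c_0N$ and $q\le c_2N$, it is at most $e^{-cN}\le Cq^2/N$.
- If $b^2=c_0N$ and $q>c_2N$, then (5) gives directly $J(\hat\pi;b)\le C(p+b^2)\le Cq^2/N$. ∎

## Appendix E: Proof of Theorem 10

**Step 1: a spectral gap.** Let $F$ be bounded, scalar and centered. Almost everywhere,
$$\nabla\mathcal KF(x)=Dg(x)^\top\mathbb E[w_0F(g(x)+w_0)].$$
By Bessel's inequality, $|\nabla\mathcal KF|^2\le\tau^2(\mathcal K(F^2)-(\mathcal KF)^2)$. The Poincaré inequality then gives $\|\mathcal KF\|_\mu^2\le C(\|F\|_\mu^2-\|\mathcal KF\|_\mu^2)$. By density, $\mathcal K$ has norm at most $\vartheta<1$ on centered functions in $L^2(\mu)$, with $\vartheta$ depending only on $L,\tau$.

For vector-valued $F$, put $\mathcal BF=\mathbb E[F(\bar x_1)w_0^\top]\mathfrak B$. Then $\|\mathcal BF\|\le\sup_{|a|=1}\|a^\top F\|_\mu\le\|F\|_\mu$. Integration by parts gives $H_{j+1}=\mathcal Bf_j$.

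**Step 2: the population model.** Let $\Pi_m$ be the orthogonal projection of $\mathcal H$ onto the span of the functions $k(\check x_i,\cdot)$. By [23, Lemma 6], our condition on $m$ ensures that, with probability at least $1-\delta$,
$$\|F-\Pi_mF\|_\mu^2\le3\gamma\|F\|_{\mathcal H}^2\qquad\text{for all }F\in\mathcal H.\tag{14}$$
Fix such landmarks. Let $\psi_c=\psi-\int\psi\,d\mu$, let $\Sigma$ be its covariance, and put $\phi=(\Sigma+\gamma I)^{-1/2}\psi_c$. Then $|\phi|^2\le4/\gamma$ and $\int\phi\phi^\top d\mu\preceq I$.

The operator $\mathcal PF=(\int F\phi^\top d\mu)\phi$ is a contraction of $L^2(\mu)$. It returns the function $W\psi_c$ that minimizes $\|F-W\psi_c\|_\mu^2+\gamma\|W\|_F^2$.

For $F\in\mathcal H^p$, we can write $\Pi_mF=W\psi$ with $\|W\|_F\le\|F\|_{\mathcal H^p}$. Centering does not increase the distance to the centered function $f_j$. Using this $W$ as a competitor, (14) gives
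$$\sum_j\|f_j-\mathcal Pf_j\|_\mu\le3\mathcal A(\gamma).$$

Define
$$A_0=\mathbb E[\phi(\bar x_1)\phi(\bar x_0)^\top],\qquad B_0=\mathcal B\phi,\qquad C_0=\int y\phi^\top d\mu.$$
Then $\|A_0\|\le\vartheta$, $\|B_0\|\le1$ and $\|C_0\|\le C$. The free responses of this model are $\tilde f_j=C_0A_0^j\phi=(\mathcal P\mathcal K)^j\mathcal Py$. Its impulse responses are $\tilde H_{j+1}=C_0A_0^jB_0=\mathcal B\tilde f_j$. From
$$f_j-\tilde f_j=(f_j-\mathcal Pf_j)+\mathcal P\mathcal K(f_{j-1}-\tilde f_{j-1})$$
we obtain
$$\sum_{j\ge1}\|H_j-\tilde H_j\|\le\sum_{j\ge0}\|f_j-\tilde f_j\|_\mu\le\frac{3\mathcal A(\gamma)}{1-\vartheta}.\tag{15}$$

**Step 3: excitation and sampling.** Write the excitation as $u=\varsigma\upsilon$, with $\varsigma=n^{-1/6}$ and $\upsilon\sim\mathcal N(0,I_p)$. Note that $p\varsigma^2/\gamma\le\eta$. Put $\phi^+=\phi(x^+)$. All $O(\cdot)$ terms below are in operator norm.

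The total noise $w'=w+\varsigma\mathfrak B\upsilon$ has law $\mathcal N(0,I+\varsigma^2\mathfrak B\mathfrak B^\top)$. Its density $\mathcal L$ with respect to $\mathcal N(0,I)$ satisfies
$$\mathbb E(\mathcal L(w)-1)^2\le(1-\varsigma^4)^{-p/2}-1\le Cp\varsigma^4.$$
Also $\mathbb E[\upsilon\mid w']=\varsigma(I+\varsigma^2\mathfrak B^\top\mathfrak B)^{-1}\mathfrak B^\top w'$. Cauchy–Schwarz, with $|\phi|^2\le4/\gamma$ and $\mathbb E|\mathfrak B^\top w|^2\le p$, now gives
$$\mathbb E[\phi^+\phi^\top]=A_0+O(\eta),\qquad\mathbb E[\phi^+\upsilon^\top]=\varsigma(B_0+O(\eta)).$$

Each of $\phi\phi^\top$, $\phi^+\phi^\top$, $\phi\upsilon^\top$, $\phi^+\upsilon^\top$, $\upsilon\upsilon^\top$ and $y\phi^\top$ has root mean square Frobenius norm at most $Cp/\gamma$. By Chebyshev's inequality, with probability at least $1-\delta$ both of the following hold:

- the empirical means of these products are within $Cp/(\gamma\sqrt{n\delta})=C\varsigma\eta$ of their expectations;
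- the empirical means of $\phi$, $\upsilon$ and $y$ have norm at most $C\sqrt\gamma\,\varsigma\eta$.

Empirical centering of the features then changes each product mean by $O(\varsigma\eta)$.

Let $(A',B',C')$ be the estimates (3) in the coordinates $(\Sigma+\gamma I)^{-1/2}\hat\psi$. In these coordinates, the regularized population Gram matrix of $(\phi,\upsilon)$ is the identity. The normal equations therefore read
$$[A',\ \varsigma B']\,(I+O(\varsigma\eta))=[A_0+O(\eta),\ \varsigma(B_0+O(\eta))],\qquad C'(I+O(\eta))=C_0+O(\eta).$$
So $A',B',C'$ are within $C\eta$ of $A_0,B_0,C_0$. For $\eta\le c$ we get $\|A'\|\le(1+\vartheta)/2$, which proves the stability claim.

Let $\hat f_j=\hat{\mathsf C}\hat{\mathsf A}^j\hat\psi$ and $\hat H_{j+1}=\hat{\mathsf C}\hat{\mathsf A}^j\hat{\mathsf B}$. Telescoping the powers of $A'$ and $A_0$ gives $\sum_j\|C'A'^j-C_0A_0^j\|\le C\eta$. A matrix $W$ with $p$ rows satisfies $\|W\phi\|_\mu\le\sqrt p\,\|W\|$. Hence
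$$\sum_j\|\hat f_j-\tilde f_j\|_\mu\le C\sqrt p\,\eta,\qquad\sum_j\|\hat H_j-\tilde H_j\|\le C\eta.\tag{16}$$

**Step 4: the feedback.** Since $\hat{\mathsf A}$ is stable, formula (4) holds for $\hat\pi$ with $\hat f$ and $\hat H$. The operator $\mathcal T(H)=(\rho I+H^*H)^{-1}H^*$ is a block of
$$\tfrac12\big[(X+i\sqrt\rho)^{-1}+(X-i\sqrt\rho)^{-1}\big],\qquad X=\begin{pmatrix}0&H^*\\H&0\end{pmatrix}.$$
Thus $\mathcal T$ is bounded by $\rho^{-1/2}$ and, by the resolvent identity, is $\rho^{-1}$-Lipschitz. Since $\|\hat H-H\|\le\sum_j\|\hat H_j-H_j\|$,
$$\|\hat\pi-\pi\|_\mu\le C\sum_j\|\hat f_j-f_j\|_\mu+C\sqrt p\sum_j\|\hat H_j-H_j\|.$$
Inserting (15) and (16) completes the proof. ∎

## Appendix F: Proofs for the examples

### F.1 Proof of Proposition 11

Here $\mu=\mathcal N(0,\nu^2I)$ with $\nu^2=4/3$. Put $a=e^{-2/3}$ and $h_0=\cos-a$. Both $h_0$ and $h_0'$ are centered under $\mathcal N(0,\nu^2)$. Hence all $H_j$ vanish, and $\pi\equiv0$.

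Let
$$U(x)=\Theta^\top Dh(x)\Pi h(x)=\sum_{i,k}\Theta_i\,\Pi_{ik}\,h_0'(x_i)h_0(x_k),$$
where $\Theta_i\in\mathbb R^p$ is the $i$-th row of $\Theta$, so that $|\Theta_i|^2=\Pi_{ii}$. Let $\varphi$ be the sum of the Hermite components of $U$ of degrees $1$ and $3$.

*An improving input.* Use $u_t=-\alpha\varphi(\bar x_t)$ with $\alpha>0$. The displacement $\tilde x_t=x_t-\bar x_t=\sum_{j=1}^t2^{1-j}\Theta u_{t-j}$ satisfies $\mathbb E|\tilde x_t|^2\le4\alpha^2\|\varphi\|_\mu^2$. By Taylor's formula,
$$|y(x_t)|^2\le|y(\bar x_t)|^2+2\langle\Pi h(\bar x_t),Dh(\bar x_t)\tilde x_t\rangle+\sum_i|(\Pi h(\bar x_t))_i|\,\tilde x_{t,i}^2+|\tilde x_t|^2.$$

We have $\mathbb E(\Pi h(\bar x_t))_i^2\le\Pi_{ii}\le1$. Each $\tilde x_{t,i}$ is a Gaussian polynomial of degree at most $3$, so hypercontractivity gives $(\mathbb E\tilde x_{t,i}^4)^{1/2}\le27\,\mathbb E\tilde x_{t,i}^2$ [24, Chapter 5]. The last two terms thus have expectation at most $C\alpha^2\|\varphi\|_\mu^2$.

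The operator $\mathcal K$ multiplies Hermite components of degree $l$ by $2^{-l}$. For $t\ge1$, the linear term therefore has expectation
$$-2\alpha\sum_{j=1}^t2^{1-j}\langle\mathcal K^jU,\varphi\rangle_\mu\le-\frac\alpha4\|\varphi\|_\mu^2.$$
The input cost is $\rho\alpha^2\|\varphi\|_\mu^2$. A small constant $\alpha$ gives $J(0)-J^\star\ge c\|\varphi\|_\mu^2$.

*The size of $\varphi$.* Let $\mathrm e_1,\mathrm e_2$ be the normalized Hermite polynomials of degrees $1,2$ for $\mathcal N(0,\nu^2)$. Independence, parity and integration by parts show that:

- the coefficient of $U$ on $\mathrm e_1(x_i)$ is $\nu(a^2-a^4)\,\Pi_{ii}\Theta_i$;
- for $k\ne i$, its coefficient on $\mathrm e_1(x_i)\mathrm e_2(x_k)$ is $2^{-1/2}\nu^3a^2\,\Pi_{ik}\Theta_i$.

Therefore
$$\|\varphi\|_\mu^2\ge c\sum_i\Pi_{ii}\sum_k\Pi_{ik}^2=c\sum_i\Pi_{ii}^2\ge c\,\frac{(\operatorname{tr}\Pi)^2}d=c\,\frac{p^2}d.\qquad∎$$

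### F.2 Proof of Proposition 12

Under $\mu$, the first half of the state is standard Gaussian. So $h$ is centered and $\int Dg\,d\mu=0$. Any product of two Jacobians of $g$ vanishes. Hence $H_1=I$, and $H_j=0$ for $j\ge2$.

The minimization leading to (4) now gives $\mathsf Kz=-\lambda z^1/(1+\rho)$. Since $\mathsf K\mathsf B=0$ and $\mathsf A\mathsf B=0$,
$$u_t^\circ=-\frac{\Theta^\top g(\bar x_t)}{1+\rho}.$$
For $t\ge1$, this is an even, centered function of $w_{t-1}$ alone. Its second moment is $c\|\Theta''\|_F^2$, where $\Theta''$ is the lower half of $\Theta$.

The function $\|\Theta''\|_F^2$ is $2\sqrt p$-Lipschitz and has mean $p/2$. By concentration of Haar measure, it is at least $p/4$ with probability at least $1-2e^{-cd}$.

If $u$ is affine in the current state, then given $\mathcal F_{t-1}$ the vector $u_t$ is affine in $w_{t-1}$. It is therefore orthogonal to $u_t^\circ$, and on the event above,
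$$\mathbb E|u_t-u_t^\circ|^2\ge\mathbb E|u_t^\circ|^2\ge cp.$$
If the event of Theorem 4 also occurs, Lemma 7 gives $J(u)\ge J(u^\circ)+cp-Cq^2/d$. Since $J(u^\circ)\ge J^\star$, the claim follows. ∎
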